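# Smallest possible thresholds in the fault diagnosis of linear heterodirectional hyperbolic ODE-PDE systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fault diagnosis of Fischer and Deutscher estimates a fault from a window of length $T$ and accounts for bounded disturbances by a threshold. This paper determines how far any estimator, linear or not, can lower this threshold on long windows. For constant and polynomial faults, the smallest threshold converges to the value of a static linear program. If this value is positive and finite and the minimizer is unique, certain real zeros govern the convergence. For constant faults, an integral kernel attains the limit on a finite window exactly when there is no such zero, even at infinity. Under rank conditions at the origin, the exact exponential rate is found for constant faults. Under the same conditions, faults of degree $r\ge1$ have the relative excess $(2r^2/\sigma_++o(1))\log T/T$ if the first nonnegative zero $\sigma_+$ is positive. For sinusoidal faults, one sensor and one disturbance, the rate is governed under nondegeneracy conditions by zeros near the odd harmonics of the fault, and it can be arbitrarily slow. In the $4\times4$ example of Fischer and Deutscher, the threshold of the sensor fault is lowered from $11.79$ to $0.56$, which is optimal.

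*Key words:* Distributed-parameter systems, hyperbolic systems, fault diagnosis, bounded disturbances, performance limitations

## 1 Introduction

### 1.1 Background and motivation

Networks of strings, channels and transmission lines with dynamic boundary conditions lead to heterodirectional hyperbolic ODE-PDE systems. For this class, Fischer and Deutscher [6] construct integral kernels that recover additive faults from the signals on a window of length $T$. A bounded disturbance causes an error, which they bound by a threshold. Their threshold belongs to one particular kernel, obtained from a controllability Gramian. They observe numerically that it decreases with $T$ and conclude that speed must be traded against sensitivity. It is left open how much of the threshold is unavoidable, and whether this trade-off ever ends. The related literature on minimal control times (see [10] for a survey) concerns how short a window can be and does not address these questions.

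Several ideas from other areas are used below. Bounding the error of all estimators by signals with zero output is standard in optimal recovery [13], and kernels of the type in [6] are continuous versions of parity relations [1]. Nonnegative convolution multiples of a function were studied in [3], and a local criterion for positive elements of polynomial modules is given in [4]. For rational transfer functions, real zeros are known to obstruct nonnegative impulse responses [2] and to link undershoot with settling time [14]. Flattening a sinusoid by an odd harmonic is common in power electronics [9], and Diophantine minimax rates occur in deconvolution with Gaussian noise [11]. These works do not consider the worst-case error of a fault estimate as a function of the window length.

### 1.2 Contribution

Let $\rho(T)$ be the smallest worst-case error of any estimator of one fault. The following results hold for the system class of [6], with spatially varying coefficients and without a stability assumption.

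1. For constant and polynomial faults, $\rho(T)$ decreases to the value $\rho_0$ of a linear program. For sinusoidal faults, the limit is determined within the factor $4/\pi$ (Theorem 1).
2. Let $0<\rho_0<\infty$ and let the minimizer be unique. For constant faults, a kernel attains $\rho_0$ exactly when no *critical exponent* exists in $[-\infty,\infty]$. These exponents are real zeros with a sign condition. They determine the exponential rate of $\rho(T)-\rho_0$ within a factor of two, and exactly under rank conditions at the origin (Theorem 2).
3. Under the same conditions, and if $0$ is not critical, the leading term of $\rho(T)-\rho_0$ for polynomial faults is found, with its constant, when a positive critical exponent exists. It has the order $\log T/T$ (Theorem 3).
4. For sinusoidal faults and as many disturbances as sensors, the excess is bounded in terms of the first odd harmonic that is close to a zero. This needs a nonresonance and a growth condition. For one sensor, a lower bound of the same form holds (Theorem 4).

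The upper bounds are realized by estimators of the form used in [6], and the lower bounds hold for all estimators. To the author's knowledge, no lower bound on the threshold was previously available for this system class.

### 1.3 Organization

Section 2 states the problem, and Section 3 determines the limit of the threshold. Constant and polynomial faults are treated in Section 4 and sinusoidal faults in Section 5. Section 6 contains the examples.

## 2 Problem formulation

Consider the system

$$
\begin{aligned}
x'(z,t)&=\Gamma(z)\dot x(z,t)+A(z)x(z,t)+A_0(z)x^-(0,t)+\textstyle\int_0^zD(z,\zeta)x(\zeta,t)\,d\zeta\\
&\quad+H_1(z)w(t)+E_1(z)f(t)+G_1(z)d(t) &&\text{(1a)}\\
x^+(0,t)&=Q_0x^-(0,t)+H_2w(t)+E_2f(t)+G_2d(t) &&\text{(1b)}\\
x^-(1,t)&=Q_1x^+(1,t)+H_3w(t)+E_3f(t)+G_3d(t) &&\text{(1c)}\\
\dot w(t)&=Fw(t)+L_2x^-(0,t)+E_4f(t)+G_4d(t) &&\text{(1d)}\\
y(t)&=x^-(0,t)+H_5w(t)+E_5f(t)+G_5d(t) &&\text{(1e)}
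\end{aligned}
$$

on $0<z<1$, with $x=\operatorname{col}(x^-,x^+)$, $x^-,y\in\mathbb R^m$, $w\in\mathbb R^{n_w}$ and $d\in\mathbb R^q$. The matrix $\Gamma=\operatorname{diag}(\gamma_i)$ has $m$ positive entries followed by negative ones. The coefficients $\Gamma,A,A_0,D$ are $C^1$, and $H_1,E_1,G_1$ are in $L_2(0,1)$. The longest transport times are $\tau^\pm=\int_0^1\max_i(\pm\gamma_i(z))\,dz$.

The scalar $f$ is the fault to be estimated. The signal models of the other faults and of the modelled disturbances are assumed to be independent of that of $f$. They are appended to $w$, which accounts for $H_3$ and $H_5$. A known input is omitted, because its response can be subtracted.

The fault belongs to one of two classes: polynomials of degree at most $r$, or sinusoids of known frequency $\omega>0$. An $L_2$-solution on $(0,T)$ is *admissible* if $f$ belongs to its class on the whole window and $|d_j(t)|\le\delta_j$, where the $\delta_j>0$ are known. The initial state is arbitrary. The *smallest threshold* is

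$$
\rho(T)=\inf_\Phi\ \sup_{\text{admissible}}\big|f(T)-\Phi(y|_{(0,T)})\big|, \tag{2}
$$

where $\Phi$ ranges over all real-valued maps. By time invariance, $\rho$ is nonincreasing. Throughout, $C$ denotes constants that do not depend on $T$.

## 3 Limit of the threshold

### 3.1 Input-output equation

Let $\mathcal A$ be the convolution ring of real compactly supported distributions on $\mathbb R$, and write $\hat a(s)=\int e^{-s\tau}a(\tau)\,d\tau$. Equations (1e) and (1b) express $x(0,t)$ by $y$ and $\xi=\operatorname{col}(w,f,d)$. Thus (1a) is a Cauchy problem in $z$, with solution $x(z,\cdot)=X(z)*\operatorname{col}(y,\xi)$. Inserting this in (1c) and (1d) gives $\ell=m+n_w$ equations

$$
Y*y=R*\xi,\qquad R=[\,R_w\ \ R_f\ \ R_1\ \cdots\ R_q\,]. \tag{3}
$$

The last $n_w$ rows of $\hat R_w(s)$ are $sI-F+L_2H_5$. A smooth $\xi$ on $\mathbb R$ with $R*\xi=0$ is called *silent*.

**Lemma 1.** *The entries of $Y$ and $R$ belong to $\mathcal A$ and are supported in $[-\tau^+,\tau^-]$. Every solution of (1) on $(0,T)$ satisfies (3) on $(\tau^-,T-\tau^+)$. Every silent signal is part of a solution with $y\equiv0$.*

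The proof is given in Appendix A. Since $\xi$ and $-\xi$ have the same output,

$$
\rho(T)\ge|f(T)|\quad\text{for every silent $\xi$ that is admissible on }[0,T]. \tag{4}
$$

Such a signal also limits detection. The fault $2f$ with disturbance $d$ can produce the same output as the system without this fault and with disturbance $-d$.

A row $c\in\mathcal A^{1\times\ell}$ with $c*R_w=0$ generates the *relation* $(e,g)$, where $e=c*R_f$ and $g_j=c*R_j$. A smooth such $c$ is called a *kernel*. If its support lies in $(\tau^+,T-\tau^-)$, Lemma 1 yields

$$
(c*Y*y)(T)=(e*f)(T)+\sum_j(g_j*d_j)(T). \tag{5}
$$

If moreover $e*f=f$ on the fault class, then

$$
\rho(T)\le\sum_j\delta_j\|g_j\|_1. \tag{6}
$$

The left side of (5) and the right side of (6) are the estimate and the threshold of [6, Thm. 2], written for a general kernel.

### 3.2 Reduction to a single frequency

For $J\subset\{1,\dots,q\}$, let $\mathcal P_J$ be the set of relations with $g_j=0$ for $j\notin J$. Let $\mathcal P_J(s)$ be the set of their values $(\hat e(s),\hat g(s))$. This is a real vector space for real $s$ and a complex one otherwise. The index is dropped if $J=\{1,\dots,q\}$.

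If $\hat R_w(s)$ has full column rank, Cramer's rule shows that

$$
\mathcal P(s)=\{c^0[\hat R_f\ \hat R_1\cdots\hat R_q](s):\ c^0\hat R_w(s)=0\}. \tag{7}
$$

**Lemma 2.** *Let $s\in\mathbb C$, $f=f^0e^{st}$ and $d_j=d_j^0e^{st}$ for $j\in J$. These signals can be completed to a silent signal, whose other components are polynomials times $e^{st}$, if and only if $e^0f^0+\sum_{j\in J}g_j^0d_j^0=0$ for all $(e^0,g^0)\in\mathcal P_J(s)$.*

The proof is in Appendix A. For $\omega\ge0$, define

$$
\rho_\omega=\min\Big\{\sum_j\delta_j|g_j^0|:\ (1,g^0)\in\mathcal P(i\omega)\Big\}, \tag{8}
$$

with $\min\emptyset=\infty$. For $\omega=0$ this is a linear program.

Let $0<\rho_\omega<\infty$. Then $\rho_\omega|e^0|\le\sum_j\delta_j|g^0_j|$ on $\mathcal P(i\omega)$. The Hahn–Banach theorem provides $d^0$ with $|d_j^0|\le\delta_j$ and

$$
\rho_\omega e^0+\sum_jg_j^0d_j^0=0\quad\text{on }\mathcal P(i\omega). \tag{9}
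$$

By Lemma 2, there is a silent signal with $f=\rho_\omega e^{i\omega t}$ and $d=d^0e^{i\omega t}$. Shifting it in time, taking the real part and using (4) gives $\rho(T)\ge\rho_\omega$. If $\rho_\omega=\infty$, the same argument applies with $d^0=0$ and arbitrary $f^0$.

For the upper bounds, take a kernel whose relation has the value $(1,g^0)$ at $i\omega$, with $g^0$ a minimizer of (8). Let $\chi_h=h^{-1}\chi(\cdot/h)$, where $\chi$ is a smooth compactly supported probability density, and let $h\to\infty$.

* For $\omega=0$, convolve the kernel with $\chi_h$. Then $\|g_j*\chi_h\|_1\to|g_j^0|$.
* For $\omega>0$, convolve it with $2\chi_h(\tau)\cos\omega\tau$. The new $g_j$ equals $2\chi_h(\tau)\operatorname{Re}(g_j^0e^{i\omega\tau})+o(1)$ in $L_1$, so its norm tends to $\frac4\pi|g_j^0|$. A scaling and a shift that tend to the identity restore $\hat e(i\omega)=1$.

In both cases the kernel can be shifted into a long window without changing $\hat e(i\omega)$. Polynomial faults require an extrapolation as well.

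**Lemma 3.** *Let a kernel be supported in $[-a,b]$, with $a,b\ge0$, $a+b\le T/2$, $\hat e(0)=1$ and $\int(1+|\tau|)^r|e|\,d\tau\le C$. For faults of degree at most $r\ge1$ and large $T$,*

$$
\rho(T)\le\Big(1+\frac{2r^2a}{T}+O\Big(\frac1T+\frac{(a+b)^2}{T^2}\Big)\Big)\sum_j\delta_j\|g_j\|_1 .
$$

*Proof.* By Lemma 1, the polynomial $\tilde f=e*f$ is known up to the error $\sum_j\delta_j\|g_j\|_1$ at each point of $I=[b+\tau^-+1,\,T-a-\tau^+-1]$. Expanding $1/\hat e$ at $0$ gives $f=\tilde f+\sum_{k=1}^r\kappa_k\tilde f^{(k)}$ with $|\kappa_k|\le C$.

Interpolate $\tilde f$ at the $r+1$ Chebyshev extremal points of $I$. The Lagrange polynomials satisfy $l_i^{(k)}(T)=O(T^{-k})$ and

$$
\sum_i|l_i(T)|=\mathcal C_r\big(1+2(a+\tau^++1)/|I|\big),
$$

where $\mathcal C_r$ is the Chebyshev polynomial. The claim follows from $\mathcal C_r(1)=1$ and $\mathcal C_r'(1)=r^2$. ∎

Applying Lemma 3 with $h$ fixed, and letting first $T$ and then $h$ tend to infinity, completes the proof of the first theorem.

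**Theorem 1 (Limit of the threshold).** *For polynomial faults of degree at most $r\ge0$, one has $\rho(T)\ge\rho_0$ for all $T$ and $\rho(T)\to\rho_0$. For sinusoidal faults, $\rho(T)\ge\rho_\omega$ for all $T$ and $\lim\rho(T)\le\frac4\pi\rho_\omega$.*

## 4 Constant and polynomial faults

### 4.1 Critical exponents

This section assumes the following.

**(A1)** $0<\rho_0<\infty$, and (8) has a unique minimizer $g^*$ for $\omega=0$.

An extreme point of the set of minimizers is the only feasible vector with its support, because the cost is locally affine along directions within that support. There are finitely many such vectors, and they do not depend on $\delta$. Hence uniqueness fails only for $\delta$ in finitely many hyperplanes, and a unique minimizer persists under small changes of $\delta$.

Let $J$ be the support of $g^*$. After changing the signs of some $d_j$, one has $g_j^*>0$ on $J$. Fix a small $\eta_0\in(0,\min_j\delta_j)$, and let $j\in J$ and $0\le\eta\le\eta_0$. Apply (9) with $\delta_j$ raised by $\eta$ and with the bounds outside $J$ lowered by $\eta_0$. This gives a silent signal $\xi^{j,\eta}$ with the constant components

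$$
f=\rho_0+\eta g_j^*,\quad d_j=-\delta_j-\eta,\quad d_i=-\delta_i\ \ (i\in J\setminus\{j\}),\quad|d_i|\le\delta_i-\eta_0\ \ (i\notin J). \tag{10}
$$

The equalities on $J$ follow by evaluating (9) at $(1,g^*)$. In particular, every relation in $\mathcal P_J$ satisfies $\rho_0\hat e(0)=\sum_j\delta_j\hat g_j(0)$. For a kernel, this means

$$
\sum_j\delta_j\|g_j\|_1=\rho_0\hat e(0)+2\sum_j\delta_j\|\min(g_j,0)\|_1 . \tag{11}
$$

The excess over $\rho_0$ is therefore caused only by the negative parts of the $g_j$.

A real number $\sigma$ is *critical* if there is a silent signal $\xi^\sigma$ with

$$
f=0,\qquad d_j=p_je^{\sigma t}\ \ (j\in J),\qquad p\ge0,\quad p\ne0, \tag{12}
$$

whose other components are polynomials times $e^{\sigma t}$. For $m=q=1$ and $\hat R_w(\sigma)$ of full column rank, this says that $\sigma$ is an invariant zero from $d$ to $y$.

By Lemma 2 and Gordan's alternative, $\sigma$ is noncritical exactly when some relation in $\mathcal P_J$ has $\hat g_j(\sigma)>0$ for all $j\in J$. Thus the critical numbers form a closed set.

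The point $+\infty$ is called noncritical if some kernel generates a relation in $\mathcal P_J$ in which every $g_j$, $j\in J$, is not identically zero and is nonnegative near the left end of its support. The right end is used for $-\infty$. Finally, let

$$
\sigma_\pm=\inf\{\sigma\in[0,\infty):\ \pm\sigma\text{ is critical}\},\qquad\frac1{\sigma_*}=\frac1{\sigma_+}+\frac1{\sigma_-}, \tag{13}
$$

with $\inf\emptyset=\infty$. The numbers $\sigma_+$ and $\sigma_-$ are both zero or both positive.

### 4.2 Kernels with prescribed signs

Let $0<\alpha<\sigma_+$ and $0<\beta<\sigma_-$. By compactness, there are finitely many rows $c^k$ with relations $(e^k,g^k)\in\mathcal P_J$, and a Lipschitz partition of unity $\theta_k$, such that

$$
\sum_k\theta_k(\sigma)\hat g_j^k(\sigma)>0,\qquad\sigma\in[-\beta,\alpha],\ j\in J. \tag{14}
$$

Convolution with a smooth nonnegative bump preserves these signs, so the $c^k$ can be taken smooth. Define $\psi'(\tau)=\min(\alpha,\max(-\beta,-\varepsilon\tau))$, $\psi(0)=0$, and

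$$
c=\sum_kc^k*\phi_k,\qquad\phi_k=\theta_k(\psi')\,e^{\psi}. \tag{15}
$$

For bounded $u$, one has $\psi'(\tau-u)=\psi'(\tau)+O(\varepsilon)$ and $\psi(\tau-u)=\psi(\tau)-u\psi'(\tau)+O(\varepsilon)$. Hence, uniformly in $\tau$,

$$
e^{-\psi(\tau)}g_j(\tau)=\sum_k\theta_k(\psi'(\tau))\,\hat g_j^k(\psi'(\tau))+O(\varepsilon). \tag{16}
$$

Fix $\varepsilon$ so small that all $g_j$, $j\in J$, are positive.

Now truncate the $\phi_k$ to $[-a,b]$. This gives a kernel whose $g_j$ have negative parts of norm $O(e^{-\alpha a}+e^{-\beta b})$. As $a,b\to\infty$, the value $\hat e(0)$ tends to a positive limit by (11). After normalization, the kernel is supported in $[-a-C,b+C]$ and satisfies

$$
\hat e(0)=1,\qquad|e(\tau)|\le Ce^{-\min(\alpha,\beta)|\tau|},\qquad\sum_j\delta_j\|g_j\|_1\le\rho_0+C(e^{-\alpha a}+e^{-\beta b}). \tag{17}
$$

For constant faults, choose $\alpha a=\beta b$ and $a+b=T-C$. Then (6) gives

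$$
\rho(T)-\rho_0\le C\exp\Big(-\frac{\alpha\beta}{\alpha+\beta}\,T\Big). \tag{18}
$$

If no point of $[-\infty,\infty]$ is critical, the truncation can be avoided. Let $g^\pm$ come from the kernels for $\pm\infty$, and let $u_0$ be the left end of the support of $g_j^+$. Choose a small $h>0$ with $g_j^+\ge0$ on $[u_0,u_0+2h]$, and put $\kappa=\int_{u_0}^{u_0+h}g_j^+>0$. Suppose that $S\ge0$, $\phi\ge0$, and $e^{-St}\phi(t)$ is nondecreasing for $t\le\tau-u_0$. Then

$$
(g_j^+*\phi)(\tau)\ge\big(\kappa-\|g_j^+\|_1e^{-Sh}\big)\,\phi(\tau-u_0-h). \tag{19}
$$

Fix $S$ so that the bracket is positive for all $j\in J$, and likewise for the mirrored inequality for $g^-$. Taking $\phi=e^{\sigma t}$ shows that $\hat g_j^\pm(\pm\sigma)>0$ for $\sigma\ge S$. Thus (14) can be achieved on all of $\mathbb R$ by a finite partition that uses only $g^\pm$ for $\pm\sigma\ge S+1$.

Use (15) with $e^{\psi}=(1-\tau^2/n^2)^n$ on $(-n,n)$ and $\phi_k=0$ elsewhere. Where $|\psi'|\le S+2$, equation (16) holds with $\varepsilon=O(1/n)$. At all other points and for large $n$, only $g^+$ or only $g^-$ contributes, and (19) or its mirror image applies. Hence $g_j\ge0$ and $g_j\not\equiv0$ for $j\in J$. By (11), the normalized kernel has the threshold $\rho_0$.

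Conversely, let a kernel have $\hat e(0)=1$ and the threshold $\rho_0$. Then $\hat g(0)$ is a minimizer of (8), so $\hat g(0)=g^*$ and $\|g_j\|_1=g_j^*$ for all $j$. Thus $g_j=0$ outside $J$ and $g_j\ge0$ on $J$. This single relation shows that every point of $[-\infty,\infty]$ is noncritical.

### 4.3 Lower bounds for constant faults

Let $\sigma$ be critical, and choose $j\in J$ with $p_j>0$ in (12). Let $t_1\in\{0,T\}$ maximize $e^{\sigma t}$ on $[0,T]$. There are $k$ and $\kappa_0>0$ such that, with $\kappa=\kappa_0(1+T)^{-k}$, all $d$-components of $\kappa\xi^\sigma(\cdot-t_1)$ are at most $\eta_0/3$ in modulus on $[0,T]$.

For $\eta=\kappa p_je^{-|\sigma|T}$, the silent signal $\xi^{j,\eta}+\kappa\xi^\sigma(\cdot-t_1)$ is admissible by (10) and (12). Hence (4) gives

$$
\rho(T)-\rho_0\ge\kappa_0p_jg_j^*\,(1+T)^{-k}e^{-|\sigma|T}. \tag{20}
$$

To match (18), the exponents $\sigma_+$ and $-\sigma_-$ must be used on different parts of the window. This may require moving a violation of the bounds from one disturbance to another. The following assumption makes that possible.

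**(A2)** $\hat R(0)$ has full row rank, and $\hat R_w(0)$ has full column rank.

It excludes an invariant zero at the origin. In particular, it excludes other modelled signals with a constant component.

**Lemma 4.** *Assume (A1) and (A2). Every vector in $\ker\hat R(0)$ equals $\hat v(0)$ for a smooth compactly supported column $v$ with $R*v=0$. Moreover, let $j\in J$. The entries of $\hat v(0)$ that belong to $f$ and to $d_i$, $i\in J\setminus\{j\}$, can be prescribed arbitrarily, with $v$ vanishing identically in each entry whose prescribed value is zero.*

*Proof.* The columns of $\hat R(0)$ that belong to $w$, to $d_j$ and to the $d_i$ with $i\notin J$ have full row rank. Otherwise, (7) and (A2) would give a nonzero $(e^0,g^0)\in\mathcal P(0)$ with $g^0$ supported in $J\setminus\{j\}$. The direction $g^0-e^0g^*$ is feasible for (8) and supported in $J$, so it vanishes by uniqueness. Its $j$th entry gives $e^0=0$. Then $g^0=0$, a contradiction.

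Choose among these columns an $\ell\times\ell$ minor that does not vanish at $0$. For each column outside the minor, Cramer's rule gives $v$ over $\mathcal A$ with $R*v=0$, whose entry for that column has the value one at $0$. Its other entries outside the minor vanish identically. The values $\hat v(0)$ form a basis of $\ker\hat R(0)$. Mollifying and taking linear combinations proves both claims. ∎

Let $0<\sigma_\pm<\infty$, and choose indices $j_\pm\in J$ at which the vectors $p$ for $\pm\sigma_\pm$ are positive. Put $t_0=\sigma_*T/\sigma_-$, so that $\sigma_-t_0=\sigma_+(T-t_0)=\sigma_*T$. Choose $\kappa$ as above for both exponents. The signal

$$
\kappa\,\xi^{\sigma_+}(\cdot-T)+\kappa\,\xi^{-\sigma_-}
$$

is nonnegative in all $d_j$, $j\in J$. For fixed $C$, it exceeds a constant multiple of $\kappa e^{-\sigma_*T}$ in $d_{j_-}$ on $[0,t_0+C]$ and in $d_{j_+}$ on $[t_0-C,T]$.

Add $\xi^{j_-,\eta}$, where $\eta$ is a sufficiently small multiple of $\kappa e^{-\sigma_*T}$. If $j_+=j_-$, the sum is admissible.

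If $j_+\ne j_-$ and (A2) holds, apply Lemma 4 with $j=j_+$. Prescribe the value $1$ for $d_{j_-}$ and zero otherwise, and add $\eta\,v*\mathbf 1_{[t_0,\infty)}$. This term is $O(\eta)$ and vanishes for $t\le t_0-C$. It changes neither $f$ nor the $d_i$ with $i\in J\setminus\{j_+,j_-\}$. For $t\ge t_0+C$ it cancels the violation in $d_{j_-}$. So the sum is again admissible.

In both cases,

$$
\rho(T)-\rho_0\ge C^{-1}(1+T)^{-k}e^{-\sigma_*T}. \tag{21}
$$

If one of $\sigma_\pm$ is zero or infinite, then $\sigma_*=\min(\sigma_+,\sigma_-)$, and (21) is not needed. Section 4.2 together with (20) and (21) proves the following theorem.

**Theorem 2 (Constant faults).** *Assume (A1).*

*(a) A kernel with the threshold $\rho_0$ exists if and only if no point of $[-\infty,\infty]$ is critical. In that case $\rho(T)=\rho_0$ for all large $T$. If a finite point is critical, then $\rho(T)>\rho_0$ for all $T$.*

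*(b) As $T\to\infty$, all limit points of $-T^{-1}\log(\rho(T)-\rho_0)$ lie between $\sigma_*$ and $\min(\sigma_+,\sigma_-)\le2\sigma_*$. Here $\log0=-\infty$.*

*(c) If $|J|=1$ or (A2) holds, then $-T^{-1}\log(\rho(T)-\rho_0)\to\sigma_*$.*

### 4.4 Polynomial faults

Let $r\ge1$ and $\sigma_+>0$. Use (17) with $a=\alpha^{-1}\log T$ and $b=\beta^{-1}\log T$. Lemma 3 gives, for every $0<\alpha<\sigma_+$,

$$
\rho(T)\le\rho_0\Big(1+\frac{2r^2\log T}{\alpha T}+O\Big(\frac1T\Big)\Big). \tag{22}
$$

For the lower bound, assume (A2) and $\sigma_+<\infty$. Fix $0<\varepsilon<1$ and put

$$
L=\frac{(1-\varepsilon)\log T}{\sigma_+},\quad t_0=T-L,\quad P(t)=\mathcal C_r\Big(\frac{2t}{t_0}-1\Big),\quad h=(P-1)\mathbf 1_{[t_0,\infty)} .
$$

On $[-C,T+C]$, both $P$ and $h$ have Lipschitz constants $O(1/T)$. On $[0,T]$, one has $0\le h\le C(t-t_0)_+/T$ and $|P-h|\le1$. Moreover $P-h=1$ for $t\ge t_0$.

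By (7), the values of $f$ and $d$ in (10) with $\eta=0$ extend to a vector in $\ker\hat R(0)$. Let $v^0$ be the column that Lemma 4 assigns to it. Choose $j_+\in J$ with $p_{j_+}>0$ in (12) for $\sigma_+$. Let $v^1$ be the column of Lemma 4 for $j=j_+$, with the prescribed values $0$ for $f$ and $\delta_i$ for $d_i$, $i\in J\setminus\{j_+\}$. Consider the silent signal

$$
\xi=v^0*P+v^1*h+\frac{C_1}{T}\,\xi^{\sigma_+}(\cdot-t_0).
$$

Its fault is a polynomial of degree at most $r$. The $d$-components of the last term are $O(T^{-\varepsilon}\log^kT)$ on $[0,T]$ for some $k$. Hence $|d_i|\le\delta_i-\eta_0+o(1)$ for $i\notin J$. For $i\in J$,

$$
d_i=-\delta_i(P-h)+\Big[b_ih+\frac{C_1}{T}p_ie^{\sigma_+(t-t_0)}\Big]+O\Big(\frac1T\Big),
$$

with constants $b_i$ that vanish for $i\ne j_+$.

The bracket is $O(1/T)$ for $t\le t_0$. For $t_0\le t\le T$ it is $o(1)$, and it is nonnegative if $C_1$ is large, since $e^{\sigma_+u}\ge\sigma_+u$. Thus $(1-C/T)\xi$ is admissible. Finally,

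$$
f(T)=\rho_0P(T)+O(1/T),\qquad P(T)\ge1+2r^2L/T .
$$

Applying (4), letting $\varepsilon\to0$ and using (22) yields the next result.

**Theorem 3 (Polynomial faults).** *Assume (A1), (A2) and $\sigma_+>0$. For faults of degree at most $r\ge1$,*

$$
\frac{\rho(T)}{\rho_0}=1+\Big(\frac{2r^2}{\sigma_+}+o(1)\Big)\frac{\log T}{T},
$$

*where $1/\infty=0$. The upper bound holds without (A2).*

## 5 Sinusoidal faults

Let $q=m$, so that $\Delta=\det[\,R_w\ R_1\cdots R_m\,]\in\mathcal A$ is defined. This section assumes the following.

**(A3)** $\rho_\omega<\infty$, and $\hat\Delta(in\omega)\ne0$ for all odd $n$. There are real numbers $\sigma_0$ and $k$ with $|\hat\Delta(\sigma_0+i\nu)|\ge C^{-1}(1+|\nu|)^{-k}$ for all $\nu\in\mathbb R$.

The last condition says that the disturbance channel smooths only to a finite order. Let $\bar n(\eta)$ be the least odd $n\ge3$ such that $\hat\Delta$ has a zero at distance at most $\eta$ from $in\omega$. Put $\bar n(\eta)=\infty$ if there is none. By (A3), $\bar n(\eta)\to\infty$ as $\eta\to0$.

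The last $m$ rows $c^j$ of the adjugate matrix generate relations with $e=e_j$, $g_j=\Delta$ and $g_i=0$ for $i\neq j$. Their values span $\mathcal P(i\omega)$, so

$$
\rho_\omega=\min_j\ \delta_j\,|\hat\Delta(i\omega)/\hat e_j(i\omega)| . \tag{23}
$$

### 5.1 Masking by an odd harmonic

Let $m=1$ and $n=\bar n(1/(5T))<\infty$. Let $s_0=in\omega+\zeta$ be a zero of $\hat\Delta$ with $|\zeta|\le1/(5T)$. For large $T$, the matrix $\hat R_w(s_0)$ has full column rank. Hence there is a silent signal with $f=0$ and $d=e^{s_0t}$.

By (9) and (23), there is also a silent signal with $f(T)=\rho_\omega$ and $d=\delta_1\cos\theta$, where $\theta=\omega t+\vartheta$ for a suitable $\vartheta$. Combine the two signals so that

$$
d/\delta_1=\cos\theta-\frac1{10n^2}\operatorname{Re}\big(e^{in\theta}e^{\zeta t}\big).
$$

On $[0,T]$, one has $|e^{\zeta t}-1|<1/4$. If $|\theta-l\pi|\le1/n$ for an integer $l$, then $(-1)^l\operatorname{Re}(e^{in\theta}e^{\zeta t})$ lies in $[1/4,5/4]$, because $n$ is odd and $\cos1>1/2$. Otherwise $|\cos\theta|\le1-1/(3n^2)$.

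In both cases $|d|\le\delta_1(1-1/(40n^2))$. Rescaling and using (4) gives

$$
\rho(T)\ge\rho_\omega\Big(1+\frac1{40n^2}\Big). \tag{24}
$$

### 5.2 Kernels concentrated at the peaks of the fault

Return to general $m$. Fix $\lambda>0$, and let $\eta=C_2T^{-1}\log^2T$, with $C_2\geq1$ to be chosen. Let $M$ be the smaller of $\bar n(\eta)$ and the least odd integer above $T^\lambda$. For large $T$ and odd $|n|\le M-2$, there is no zero of $\hat\Delta$ within distance $\eta$ of $in\omega$.

*Step 1: a bound for $1/\hat\Delta$.* On vertical strips, $|\hat\Delta(s)|\le C(1+|s|)^{n_w}$ by Appendix A. Put $\varrho=|\sigma_0|+1$. By (A3) and Jensen's formula, the disc of radius $2\varrho$ about $\sigma_0+in\omega$ contains $O(\log T)$ zeros.

Divide $\hat\Delta$ by their Blaschke product. By Harnack's inequality, the quotient has modulus at least $T^{-C}$ on the concentric disc of radius $\varrho$. On $|s-in\omega|\le\eta/2$, each Blaschke factor has modulus at least $\eta/(8\varrho)$. On this small disc, therefore,

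$$
|1/\hat\Delta(s)|\le B:=\exp(C\log^2T),
$$

with $C$ independent of $C_2$.

*Step 2: approximate division.* Let $P_n$ be the Taylor polynomial of degree $K-1$ of $1/\hat\Delta(in\omega+\cdot)$. Its $k$th coefficient is at most $B(2/\eta)^k$ in modulus. Treating $|\zeta|\le\eta/4$ and $|\zeta|\ge\eta/4$ separately gives

$$
|\hat\Delta(in\omega+\zeta)P_n(\zeta)-1|\le\big(1+2B|\hat\Delta(in\omega+\zeta)|\big)(4|\zeta|/\eta)^K. \tag{25}
$$

Let $h$ be the least multiple of $2\pi/\omega$ above $16/\eta$. Let $\chi$ be the convolution of $K+n_w+2$ uniform probability densities on intervals of length $h$ with one fixed smooth compactly supported probability density (cf. [8, Sec. 1.3]). Then $\hat\chi(in\omega)=0$ for all integers $n\ne0$. For imaginary $\zeta$,

$$
|\hat\chi(\zeta)|\le\min\big(1,2/(h|\zeta|)\big)^{K+n_w+2}.
$$

Define $\phi_n$ by $\hat\phi_n(in\omega+\zeta)=P_n(\zeta)\hat\chi(\zeta)$. It is supported in the support of $\chi$. By (25) and Fourier inversion,

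$$
\sup_\tau\big|(\Delta*\phi_n)(\tau)-\chi(\tau)e^{in\omega\tau}\big|\le CBM^{n_w}2^{-K}. \tag{26}
$$

Choose $K=\lceil C_1\log^2T\rceil$ with $C_1$ so large that (26) is $O(T^{-2\lambda-1})$. Then choose $C_2$ so large that the support of $\chi$ has length at most $T/2$. Shift $\chi$ so that all $c^j*\phi_n$ are supported in $(\tau^+,T-\tau^-)$.

*Step 3: superposition.* By Fejér [5], there is an even nonnegative trigonometric polynomial $\mathcal K(\theta)=\sum_{|n|\le M-2}k_ne^{in\theta}$ with $k_0=1$ and $k_1=\cos(\pi/M)$. Put $\phi=\sum_{n\text{ odd}}k_ne^{-in\vartheta}\phi_n$, which is real. Since $|k_n|\le1$, (26) gives

$$
\Delta*\phi=\tfrac12\chi(\tau)\big(\mathcal K(\omega\tau-\vartheta)-\mathcal K(\omega\tau-\vartheta+\pi)\big)+O(T^{-\lambda})\quad\text{in }L_1 .
$$

The first term has norm at most one, because $\mathcal K\ge0$ and $\hat\chi$ vanishes at all nonzero harmonics. Moreover, $\hat\phi(i\omega)=k_1e^{-i\vartheta}/\hat\Delta(i\omega)$.

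Let $j$ attain the minimum in (23). For a suitable $\vartheta$, the kernel $c^j*\phi$ has $\hat e(i\omega)=k_1\delta_j/\rho_\omega$. After normalization, (6) yields

$$
\rho(T)\le\rho_\omega\,\frac{1+O(T^{-\lambda})}{\cos(\pi/M)} .
$$

Together with (24), this proves the following theorem.

**Theorem 4 (Sinusoidal faults).** *Let $q=m$ and assume (A3). For every $\lambda>0$ there is $C$ such that, for large $T$,*

$$
\frac{\rho(T)}{\rho_\omega}-1\le C\,\bar n\Big(\frac{C\log^2T}{T}\Big)^{-2}+CT^{-\lambda}.
$$

*If $m=1$, then also, for large $T$,*

$$
\frac{\rho(T)}{\rho_\omega}-1\ge\frac1{40}\,\bar n\Big(\frac1{5T}\Big)^{-2}.
$$

If a strip around the imaginary axis contains only finitely many zeros, the convergence is faster than every power of $T$. Slower rates thus need infinitely many zeros, which a finite-dimensional plant cannot provide.

**Corollary 1.** *Let $q=m$, and let $\hat\Delta$ satisfy the growth condition in (A3). For almost every $\omega$ with $\rho_\omega<\infty$, one has $\rho(T)-\rho_\omega=O(T^{-2+\varepsilon})$ for all $\varepsilon>0$.*

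*Proof.* Resonance occurs only for countably many $\omega$. The function $\hat\Delta$ has exponential type, so it has $O(n)$ zeros of modulus at most $Cn$. In a bounded interval, the frequencies for which $in\omega$ is within $n^{-1-\varepsilon}$ of a zero therefore have measure $O(n^{-1-\varepsilon})$. By the Borel–Cantelli lemma, almost every $\omega$ satisfies $\bar n(\eta)\ge C^{-1}\eta^{-1/(1+\varepsilon)}$ for small $\eta$. Now apply Theorem 4. ∎

## 6 Examples

### 6.1 Two transport equations

Let $x'=\operatorname{diag}(1,-1)\dot x$ with

$$
x^+(0,t)=d(t),\qquad x^-(1,t)=Q_1x^+(1,t)+d(t),\qquad y(t)=x^-(0,t)+f(t).
$$

Then $\hat R_f=e^s$ and $\hat\Delta=\hat R_1=1+Q_1e^{-s}$. For $Q_1\ne-1$, both (A1) and (A2) hold, with $\rho_0=\delta_1|1+Q_1|$.

*Constant faults and ramps.* For $Q_1>0$ no point is critical, and the threshold of a constant fault reaches $\rho_0$ on a finite window. For $Q_1<0$, $Q_1\neq-1$, the only finite critical exponent is $\log|Q_1|$. For instance, $Q_1=-2$ gives the excess $2^{-T+o(T)}$ for constant faults and the relative excess $(2+o(1))(\log_2T)/T$ for ramps.

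*Sinusoids.* For $Q_1=1$, the zeros are the odd multiples of $i\pi$, and (A3) holds whenever $\omega/\pi$ is irrational. For almost every $\omega$, the first $N$ multiples of $\omega/\pi$ have discrepancy $O(N^{-1+\varepsilon})$ modulo one [12, Ch. 2, Sec. 3]. Hence $\bar n(\eta)\le\eta^{-1-o(1)}$. Theorem 4 and Corollary 1 then give

$$
\rho(T)-\rho_\omega=T^{-2+o(1)}\quad\text{for almost every }\omega .
$$

No rate holds for all such frequencies. Let $\varepsilon(T)\to0$ be arbitrary. Consider the $\omega$ for which there are $T\ge k$ and odd $n\ge3$, $l$ with

$$
|n\omega-l\pi|<\frac1{5T},\qquad\varepsilon(T)<\frac1{40n^2}.
$$

For each $k$, these frequencies form an open dense set. By Baire's theorem and Theorem 4, a residual set of frequencies has $\rho(T)\to\rho_\omega$ but $\rho(T)/\rho_\omega-1>\varepsilon(T)$ for arbitrarily large $T$.

*The gap in Theorem 2(b).* Take two copies of the system, with $Q_1=-2$ and $Q_1=-1/2$. Let their sensor faults be $f+f'$ and $f-f'$, where $f'$ is a second constant fault. Then $\sigma_+=\sigma_-=\log2$. Averaging the two separate estimators gives the rate $\log2=2\sigma_*$. Thus both ends of the interval in Theorem 2(b) occur.

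### 6.2 The $4\times4$ system of Fischer and Deutscher

The example in [6, Sec. 5] has $\tau^\pm=2.75$. It contains a sinusoidal fault $f_1$ of frequency $1/3$, a ramp $f_2$, a constant sensor fault $f_3$, and a sinusoidal disturbance $\tilde d$ of frequency $1/2$. The bounded disturbances have $\delta=(0.7,0.3)$. Without the known input, the boundary conditions and outputs are

$$
\begin{aligned}
x_3(0)&=-x_2(0)+w_1+w_2+f_1,&x_4(0)&=-\tfrac12x_1(0),\\
x_1(1)&=\tfrac12x_4(1)+d_1,&x_2(1)&=x_3(1)+f_2+d_2,\\
y_1&=x_1(0)+f_3,&y_2&=x_2(0).
\end{aligned}
$$

Only the columns 2 and 3 of $A$ and $D$ are nonzero, and $\tilde d$ enters only the equation for $x_1$. The ODE is driven by $y_2$ and has the eigenvalues $-5\pm i$.

*Lower bounds.* The constant solution $x_1=-f_3$, $x_4=f_3/2$, $d_1=-\frac54f_3$, with all other signals zero, has $y\equiv0$. So no estimator of $f_3$ has a threshold below $0.7/1.25=0.56$. Likewise, $d_2=-f_2$ gives the lower bound $0.3$ for $f_2$.

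*Upper bounds.* Subtract the part of $w$ that is driven by $y_2$. On $(2.75,T-2.75)$, the two rows of (3) that come from (1c) then provide the known signals

$$
r_1=\tfrac54f_3+d_1+h_1,\qquad r_2=f_2+d_2+h_2 .
$$

Here $h_1$ is a combination of exponentials with the exponents $\pm i/3$, $\pm i/2$ and $-5\pm i$. The signal $h_2$ contains only $\pm i/3$ and $-5\pm i$. The filter

$$
(1+e^{-3\pi s})(1+e^{-2\pi s})(1+e^{-5\pi}e^{-\pi s}) \tag{27}
$$

has nonnegative weights, has length $6\pi$, and annihilates $h_1$. Normalize it to unit mass, mollify it slightly, and apply it to $\frac45r_1$. This estimates $f_3$ with an error of at most $0.56$ whenever $T>6\pi+5.5$. Hence

$$
\rho(T)=0.56\quad\text{for }f_3\text{ and all }T\ge24.4 .
$$

For $f_2$, omit the middle factor in (27). The resulting filter has length $4\pi$ and mean delay $4.71$. Apply it to $r_2$ at both ends of the available interval for $T=30$. This estimates $f_2$ with an error of at most $0.3$ at two instants. The later one is less than $7.47$ before $T$, and they are more than $11.9$ apart. Linear extrapolation gives an error of at most $0.3\,(1+2\cdot7.47/11.9)<0.68$.

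| Fault ($T=30$) | Threshold in [6] | Threshold obtained here | Lower bound for all estimators |
|---|---|---|---|
| ramp $f_2$ | 8.10 | 0.68 | 0.30 |
| constant $f_3$ | 11.79 | 0.56 | 0.56 |

The threshold of $f_3$ can thus be lowered by a factor of 21 and no further. For this fault, windows longer than $24.4$ bring no benefit.

## 7 Concluding remarks

Under the stated assumptions, the benefit of a longer window depends on real zeros for constant and polynomial faults. For sinusoidal faults it depends on zeros near odd harmonics.

Several cases remain open. If (A2) fails and $|J|>1$, Theorem 2 gives the rate only within a factor of two. The lower bound of Theorem 4 is proved only for one sensor. For sinusoidal faults with more disturbances than sensors, the limit is known only within the factor $4/\pi$. Faults that change inside the window are not covered.

## A Proofs of Lemmas 1 and 2

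*Proof of Lemma 1.* The transformed Cauchy problem

$$
\hat x'=(s\Gamma+A)\hat x+\int_0^zD\hat x\,d\zeta+b,\qquad b\in L_1(0,1),
$$

has a unique solution, which is entire in $s$ by successive approximation. Since $\Gamma$ is real and diagonal, for $\operatorname{Re}s\ge0$ one has

$$
|\hat x|'\le\big(\max_i\gamma_i(z)\operatorname{Re}s+C\big)|\hat x|+C\int_0^z|\hat x|\,d\zeta+|b| .
$$

Multiply by the nonincreasing weight $\exp(-\operatorname{Re}s\int_0^z\max_i\gamma_i)$ and apply Gronwall's lemma. This gives

$$
|\hat x(z)|\le Ce^{\tau^+\operatorname{Re}s}\big(|\hat x(0)|+\|b\|_1\big).
$$

For $\operatorname{Re}s\le0$, the same bound holds with $e^{\tau^-|\operatorname{Re}s|}$. By the Paley–Wiener–Schwartz theorem [8, Thm. 7.3.1], $X(z)$ is supported in $[-\tau^+,\tau^-]$, and so are $Y$ and $R$. Their transforms are bounded on vertical strips, except for the term $sI$.

Multiply a solution on $(0,T)$ by a cutoff $\chi\in C_c^\infty(0,T)$ that equals one on $[\varepsilon,T-\varepsilon]$. The product solves (1) with the additional sources $-\Gamma\dot\chi x$ and $\dot\chi w$. These are supported in $[0,\varepsilon]\cup[T-\varepsilon,T]$. By the same bounds, their contribution to (3) vanishes on $(\tau^-+\varepsilon,T-\tau^+-\varepsilon)$. Letting $\varepsilon\to0$ proves the second claim.

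Finally, let $\xi$ be silent. Then $x(z,\cdot)=X(z)*\operatorname{col}(0,\xi)$ satisfies (1a), (1b) and (1e) with $y\equiv0$ by construction. It satisfies (1c) and (1d) because $R*\xi=0$. ∎

*Proof of Lemma 2.* Necessity follows by applying the relations to the silent signal.

For sufficiency, consider the ring of quotients $\hat a/\hat b$, where $a,b$ are complex compactly supported distributions and $\hat b(s)\ne0$. By the Paley–Wiener–Schwartz theorem, a transform that vanishes at $s$ can be divided by $\cdot-s$ within this class. So the ring is a discrete valuation ring.

Let $U$ consist of $R_w$ and the $R_j$ with $j\notin J$. It has a Smith form $\hat U=V_1\Sigma V_2$ over this ring. Here $V_1$ and $V_2$ are invertible, and the nonzero entries of the diagonal matrix $\Sigma$ are powers of $\cdot-s$.

The ring acts on polynomials times $e^{st}$ through Taylor expansion at $s$, in agreement with convolution. The operator $\partial_t-s$ is surjective on these functions. Hence the required completion exists if the rows of $V_1^{-1}(s)$ that belong to the zero rows of $\Sigma$ annihilate

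$$
\hat R_f(s)f^0+\sum_{j\in J}\hat R_j(s)d_j^0 .
$$

After clearing denominators, each such row of $V_1^{-1}$ is the transform of a complex row $c$ with $c*U=0$. Since $U$ is real, the real and imaginary parts of $c$ generate relations in $\mathcal P_J$. The hypothesis therefore gives the annihilation. For real data, take the real part of the completion. ∎

## References

[1] E. Y. Chow, A. S. Willsky. Analytical redundancy and the design of robust failure detection systems. *IEEE Trans. Autom. Control* 29, 1984.

[2] S. Darbha. On the synthesis of controllers for continuous time LTI systems that achieve a non-negative impulse response. *Automatica* 39, 2003.

[3] H. G. Diamond, M. Essén. Functions with non-negative convolutions. *J. Math. Anal. Appl.* 63, 1978.

[4] M. Einsiedler, R. Mouat, S. Tuncel. When does a submodule of $(\mathbb R[x_1,\dots,x_k])^n$ contain a positive element? *Monatsh. Math.* 140, 2003.

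[5] L. Fejér. Über trigonometrische Polynome. *J. Reine Angew. Math.* 146, 1916.

[6] F. Fischer, J. Deutscher. Fault diagnosis for linear heterodirectional hyperbolic ODE-PDE systems using backstepping-based trajectory planning. arXiv:2010.11526, 2020. This work extends [7].

[7] F. Fischer, J. Deutscher. Flatness-based algebraic fault diagnosis for distributed-parameter systems. *Automatica* 117, 2020.

[8] L. Hörmander. *The Analysis of Linear Partial Differential Operators I.* Springer, 2nd ed., 1990.

[9] J. A. Houldsworth, D. A. Grant. The use of harmonic distortion to increase the output voltage of a three-phase PWM inverter. *IEEE Trans. Ind. Appl.* 20, 1984.

[10] L. Hu, G. Olive. Control of 1D first-order linear hyperbolic systems: a brief survey. arXiv:2610.00139, 2026.

[11] I. M. Johnstone, M. Raimondo. Periodic boxcar deconvolution and Diophantine approximation. *Ann. Statist.* 32, 2004.

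[12] L. Kuipers, H. Niederreiter. *Uniform Distribution of Sequences.* Wiley, 1974.

[13] C. A. Micchelli, T. J. Rivlin. A survey of optimal recovery. In *Optimal Estimation in Approximation Theory*, Plenum, 1977.

[14] R. H. Middleton. Trade-offs in linear control system design. *Automatica* 27, 1991.
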